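\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\lb}{\underline{I}_n}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\begin{center}
{\Large Exact and optimal lower confidence bounds\\[2pt]
for the Davydov--Greselin, Zenga and Gini indices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\medskip

\begin{quote}
\noindent\textbf{Abstract.}
We study three indices of inequality on the basis of an i.i.d.\ sample of nonnegative incomes, assuming only a finite positive mean. We first show that the Davydov--Greselin and Zenga indices satisfy, when populations are pooled, a Minkowski-type inequality known for the Gini index. In particular they are concave functionals of the distribution. Together with the recent proof of Gaffke's conjecture, this implies that the Bayesian bootstrap with one added observation gives a lower confidence bound that keeps its level for every sample size and every population. We then prove that this bound is optimal at each single population, up to a factor in the sample size that depends only on the error probabilities. If the influence function has finite positive variance, the bound is asymptotically efficient. For Pareto-type tails with exponent between 1 and 2 it attains the best possible rate. Nontrivial upper bounds do not exist in this generality.
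\end{quote}

\section{Introduction}

Let $X$ be an income with distribution function $F$, survival function $S=1-F$ and quantile function $Q(p)=\inf\{x:F(x)\ge p\}$. By $Q(0)$ we mean the left end of the support. Our only standing assumption is that $F$ belongs to the class $\cF$ of distributions on $[0,\infty)$ with a finite positive mean $\mu=\mu_F$. Atoms, gaps, zero incomes and infinite variance are all allowed. The absolute Lorenz curve and its dual are
\begin{equation}\label{LM}
L(p)=\int_0^pQ=\int_0^\infty(p-F(x))_+\,dx,\qquad
M(q)=\int_{1-q}^1Q=\int_0^\infty\min\{q,S(x)\}\,dx .
\end{equation}
Thus $a(p)=L(p)/p$ is the mean income of the poorest fraction $p$, and $b(q)=M(q)/q$ is that of the richest fraction $q$. The function $a$ is nondecreasing, $b$ is nonincreasing, and $a\le\mu\le b$. The index of Davydov and Greselin (2017, 2020), the index of Zenga (2007) and the Gini index are
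\[
D_F=1-\int_0^1\frac{a(p)}{b(p)}\,dp,\qquad
Z_F=1-\int_0^1\frac{a(p)}{b(1-p)}\,dp,\qquad
G_F=1-\int_0^1\frac{a(p)}{\mu}\,2p\,dp .
\]

Davydov and Greselin (2017) proved that the empirical version of $D_F$ is asymptotically normal when $F$ is continuous and has $2+\delta$ moments. Greselin, Pasquazzi and Zitikis (2010) had done so for $Z_F$. These indices are meant to register what happens at the extremes of the distribution. Heavy tails, however, make both normal and bootstrap inference on inequality unreliable (Davidson and Flachaire, 2007), and remedies such as that of Ibragimov, Kattuman and Skrobotov (2021) are again asymptotic.

Half of this difficulty cannot be removed. Moving a tiny mass to a huge income leaves the law of the sample almost unchanged and brings all three indices close to 1. Hence, as in Bahadur and Savage (1956), an upper confidence bound of level $1-\alpha$ on $\cF$ must be trivial with probability at least $1-\alpha$. Lower bounds escape this argument. Dufour \textit{et al.} (2022) make this point and propose lower bounds, which they assess by simulation for generalized entropy measures. Finite-sample bounds can be obtained by projecting a confidence band for $F$ (Donoho, 1988; Deng \textit{et al.}, 2023), at the price of controlling the whole distribution function. To our knowledge, no bound for any of the three indices was known to be both valid on all of $\cF$ and asymptotically efficient.

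We give such a bound, and we show that it is also optimal in finite samples up to a constant factor. Suppose that some valid procedure certifies that the index exceeds $t$ from $m$ observations, with probability above its nominal error rate by a fixed margin. Then our bound certifies it with high probability from a constant times $m$ observations. The constant does not depend on $F$, $t$ or $m$, even though the competing procedure may be tailored to them.

The starting point is a structural property: $D_F$ and $Z_F$ are concave in $F$, and more precisely $\sqrt{\mu_F(1-D_F)}$ and $\sqrt{\mu_F(1-Z_F)}$ are convex. The single ratios $a(p)/b(q)$ are not convex in $F$, so this property appears only after integration. For the Gini index, pooling inequalities are due to Zagier (1983); see also Heikkuri and Schief (2026), and Taleb and Douady (2014) for top shares. Concavity reduces the validity of our bound to a statement on means of nonnegative variables, conjectured by Gaffke (2005) and proved by Vlassis and Thomas (2026). The resulting interval for a bounded mean was studied by Learned-Miller and Thomas (2019), and Ming \textit{et al.} (2026) proved its asymptotic efficiency.

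Section \ref{sec:est} defines the bound. Section \ref{sec:main} contains the main results: the pooling inequality, validity, optimality and efficiency. The lemmas they need are proved in Section \ref{sec:proofs}. Section \ref{sec:tails} applies the theory to heavy tails, and Section \ref{sec:end} concludes.

\section{Estimators and confidence bounds}\label{sec:est}

We treat the three indices together. For a function $f(p,q)$ put
\[
\av{f}=\int_0^1f(p,\tau(p))\,\nu(p)\,dp,\qquad
(\tau(p),\nu(p))=\begin{cases}(p,\,1)&\text{for }D,\\(1-p,\,1)&\text{for }Z,\\(1,\,2p)&\text{for }G.\end{cases}
\]
Inside brackets, $q$ always means $\tau(p)$, $a$ means $a(p)$ and $b$ means $b(q)$. From now on $I$ is any one of the three indices, so that
\[
I(F)=1-R(F),\qquad R(F)=\av{a/b}.
\]
We write $Ff=\int f\,dF$. Let $\psi_p(x)=(Q(p)-x)_+/p$ and $\psi^*_q(x)=(x-Q(1-q))_+/q$. Then $F\psi_p=Q(p)-a(p)$ and $F\psi^*_q=b(q)-Q(1-q)$. Define
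\begin{equation}\label{infl}
g_F(x)=\av{\frac{\psi_p(x)}{b}+\frac{a\,\psi^*_q(x)}{b^2}},\qquad
h_F=g_F-Fg_F,\qquad \sigma_F^2=Fh_F^2\in[0,\infty].
\end{equation}
The function $g_F$ is convex with values in $[0,\infty]$, and $Fg_F\le\av{Q(p)/\mu+1}\le3$. We call $h_F$ the influence function. For $I=D$ it is the function that arises in the linearization of Davydov and Greselin (2017), where their two weights enter as $\omega_1-\omega_2$, as in their proof.

For a second distribution $H\in\cF$, put $\xi=H\psi_p-F\psi_p$ and $\eta=H\psi^*_q-F\psi^*_q$. From \eqref{LM},
\begin{equation}\label{verv}
a_H=a-\xi+v,\qquad b_H=b+\eta-v^*,
\end{equation}
where
\begin{equation}\label{verv2}
\begin{split}
p\,v&=\int_0^{Q(p)}(H(x)-p)_+\,dx+\int_{Q(p)}^\infty(p-H(x))_+\,dx\ \ge0,\\
q\,v^*&=\int_0^{Q(1-q)}(H(x)-1+q)_+\,dx+\int_{Q(1-q)}^\infty(1-q-H(x))_+\,dx\ \ge0 .
\end{split}
\end{equation}
When $H$ is the empirical distribution, these are values of the Vervaat process (Zitikis, 1998).

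Let $X_1,\dots,X_n$ be i.i.d.\ from $F$, with empirical distribution $F_n$. The plug-in estimator is $\widehat I_n=I(F_n)$, set to $0$ if all observations vanish. Let $W=(W_0,\dots,W_n)$ be uniform on the simplex and independent of the sample, and let $\Prob_W$ denote probability given the sample. For $z>0$ put
\[
F_{n,z}=W_0\,\delta_z+\sum_{i=1}^nW_i\,\delta_{X_i}.
\]
This is the Bayesian bootstrap of Rubin (1981), applied to the sample and one further income $z$. Fix $\alpha\in(0,1)$. Our bound is the bootstrap $\alpha$-quantile for the least favourable $z$:
\begin{equation}\label{bound}
\lb=\inf_{z}\ \inf\big\{t:\ \Prob_W\{I(F_{n,z})\le t\}\ge\alpha\big\}.
\end{equation}
Here $z$ runs over the positive rationals, which avoids questions of measurability. The bound has no tuning parameter and uses no estimate of a variance or of a tail.

We call a statistic $T_m$ of $m$ observations, possibly randomized, a \emph{valid bound} if $\Prob_H\{T_m>I(H)\}\le\alpha$ for every $H\in\cF$. This is the sense in which we use the word exact.

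\section{Inferential results}\label{sec:main}

We begin with the pooling inequality, on which everything else depends. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{Pooling of populations}

\begin{theorem}\label{th:pool}
Let $F=\sum_i\pi_iH_i$ be a finite mixture of distributions $H_i\in\cF$, with population shares $\pi_i$ and income shares $\theta_i=\pi_i\mu_{H_i}/\mu_F$. Then
\begin{equation}\label{mink}
\sqrt{1-I(F)}\ \le\ \sum_i\sqrt{\pi_i\,\theta_i\,\big(1-I(H_i)\big)} .
\end{equation}
\end{theorem}

For $I=D$, equality holds when every $H_i$ is a law on $\{0,1\}$ with mass at most $1/2$ at $1$.

\begin{corollary}\label{co:pool}
We have $I(F)\ge\sum_i\pi_iI(H_i)$ and $I(F)\ge\sum_i\theta_iI(H_i)$. In particular $I$ is concave on $\cF$. Moreover
\begin{equation}\label{tangent}
I(H)\le I(F)+Hh_F\qquad\text{for all }F,H\in\cF .
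\end{equation}
If $F(0)=0$, then $\E\widehat I_n\le\E\widehat I_{n+1}\le I(F)$ for every $n$.
\end{corollary}

\begin{proof}[Proof of Theorem \ref{th:pool}]
Call a nonnegative functional on $\cF$ \emph{root-convex} if its square root is convex. Inequality \eqref{mink} says that $\mu R$ is root-convex. By Minkowski's inequality, series and integrals of root-convex functionals are root-convex. For integers $j,k\ge1$ put
\[
N_{j,k}(f)=\int_0^\infty u^j\Big(\int_0^\infty(f(y)-u)_+\,dy\Big)^k du .
\]
We show in Lemma \ref{le:root} that $N_{j,k}(f_F)/\mu^r$ is root-convex whenever $f_F$ is affine in $F$, $f_F\le S$, and $0\le r\le j+k-1$.

For the Gini index, $\mu R=2\int_0^1L=\int_0^\infty S^2$, which is a squared norm.

For $D$ we use $M(p)=\mu-L(1-p)$ and expand in a geometric series:
\[
\mu R=\sum_{k\ge0}\mu^{-k}\int_0^1L(p)\,L(1-p)^k\,dp .
\]
Write the factor $L(p)$ as in \eqref{LM}, and for fixed $x$ substitute $u=p-F(x)$. Then
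\[
L(1-p)=\int_0^\infty\big(1-F(x)-F(y)-u\big)_+\,dy ,
\]
and the right side vanishes for $u\ge S(x)$, so $u$ may run over $(0,\infty)$. Therefore
\begin{equation}\label{seriesD}
\mu R=\frac12\int_0^\infty S^2+\sum_{k\ge1}\int_0^\infty\frac{N_{1,k}\big(S(\cdot)-F(x)\big)}{\mu^k}\,dx .
\end{equation}

For $Z$ put $u=1-p$. Expanding both $u/(1-u)$ and $1/(\mu-L(1-u))$, and using $L(1-u)=\int(S-u)_+$, we get
\begin{equation}\label{seriesZ}
\mu R=\int_0^1\frac{u}{1-u}\,\frac{\mu\,L(1-u)}{\mu-L(1-u)}\,du
=\sum_{j,k\ge1}\frac{N_{j,k}(S)}{\mu^{k-1}} .
\end{equation}
Every term of \eqref{seriesD} and \eqref{seriesZ} is root-convex, and the theorem follows.
\end{proof}

A root-convex functional divided by $\mu$ is convex, because $(y,\mu)\mapsto y^2/\mu$ is convex and increasing in $y\ge0$. Since $N_{1,1}(S)=\frac16\int S^3$, the proof also shows that
\begin{equation}\label{surplus}
F\mapsto R(F)-\frac1{6\mu}\int_0^\infty S^j\quad\text{is nonnegative and convex},
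\end{equation}
with $j=2$ for $D$ and $G$, and $j=3$ for $Z$.

\begin{proof}[Proof of Corollary \ref{co:pool}]
The first two inequalities follow from \eqref{mink} by Cauchy--Schwarz. For \eqref{tangent} we may assume $Hg_F<\infty$, so that $Hh_F=\av{\xi/b+a\eta/b^2}$. By convexity of $R$, and by \eqref{verv} applied to $F+t(H-F)$,
\[
R(H)-R(F)\ge\frac1t\av{\frac{a-t\xi}{b+t\eta}-\frac ab}
=-\av{\Big(\frac\xi b+\frac{a\eta}{b^2}\Big)\frac b{b+t\eta}},\qquad 0<t\le\tfrac12 .
\]
As $\eta\ge-b$, the last factor lies in $(0,2]$. Letting $t\to0$ gives \eqref{tangent} by dominated convergence. Taking $H=F_n$ gives $\E\widehat I_n\le I(F)$. Monotonicity in $n$ follows from concavity, since $F_{n+1}$ is the average of its leave-one-out versions.
\end{proof}

\subsection{Validity for every sample size}

We use the following result of Vlassis and Thomas (2026), which is also stated as Theorem 2.1 in Ming \textit{et al.} (2026). \emph{If $Y_1,\dots,Y_n$ are independent, nonnegative and independent of $W$, with $\E Y_i\le1$, then}
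\begin{equation}\label{VT}
K=\Prob_W\Big\{\sum_{i=1}^nW_iY_i\le1\Big\}\quad\text{\emph{satisfies}}\quad\Prob\{K\le u\}\le u,\qquad 0\le u\le1 .
\end{equation}

\begin{theorem}\label{th:valid}
For every $n\ge1$, $\alpha\in(0,1)$ and $F\in\cF$,
\[
\Prob_F\{\lb\le I(F)\}\ge1-\alpha .
\]
\end{theorem}

\begin{proof}
Fix $t>I(F)$, and let $\mathcal C$ be the set of finitely supported $H\in\cF$ with $I(H)\ge t$. It is convex by Corollary \ref{co:pool}.

\textit{Step 1.} There are continuous $F$-integrable functions $f_1,\dots,f_k$ and $\delta>0$ such that
\begin{equation}\label{usc}
\max_j|Hf_j-Ff_j|\ge\delta\qquad\text{for all }H\in\mathcal C .
\end{equation}
Indeed, take the functions $\psi_p$ and $\psi^*_q$ with $p<1$ and $q\le1$ in the grid $\{1/N,2/N,\dots,1\}$. Let $p^-$ and $q^-$ denote rounding down to a multiple of $1/N$. If the maximum in \eqref{usc} is less than $\delta$, then \eqref{verv} and the monotonicity of $a_H$ and $b_H$ give
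\[
R(H)\ge\av{\frac{(a(p^-)-\delta)_+}{b(q^-)+\delta}\,\one\{p^-,q^->0\}}.
\]
The right side tends to $R(F)$ as $N\to\infty$ and $\delta\to0$. For suitable $N$ and $\delta$ it exceeds $1-t$, so $H\notin\mathcal C$.

\textit{Step 2.} By \eqref{usc} and separation in $\mathbb R^k$, there is a continuous $f$ with $Ff=0$ and $Hf\ge1$ on $\mathcal C$. Replace $f$ by $\max(f,-r)$ with $r$ large, and centre it again. Then $Ff=0$, $Hf\ge1/2$ on $\mathcal C$, and $\lambda=-\inf f$ is finite and nonnegative. Choose a rational $z>0$ with $f(z)+\lambda<1/2$.

Put $Y_i=1+f(X_i)/\lambda$. If $\lambda=0$, then $f(X_i)=0$ a.s., and we put $Y_i=1$. The $Y_i$ are nonnegative with mean one, and
\[
F_{n,z}f=W_0\big(f(z)+\lambda\big)+\lambda\Big(\sum_{i=1}^nW_iY_i-1\Big).
\]
Hence $\sum W_iY_i\le1$ implies $F_{n,z}f<1/2$, and so $I(F_{n,z})<t$. It follows that $K\ge\alpha$ implies $\lb\le t$. By \eqref{VT}, $\Prob_F\{\lb>t\}\le\alpha$. It remains to let $t\downarrow I(F)$.
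\end{proof}

The proof uses only \eqref{usc} and the convexity of $\mathcal C$. It therefore also covers the Theil index, the Atkinson indices $1-(\E X^r)^{1/r}/\mu$ with $0<r<1$, and the top shares $M(q)/\mu$.

Validity also survives simulation of the quantile. Draw $N$ weight vectors, common to all $z$, and use the $j$-th smallest value of $I(F_{n,z})$ in \eqref{bound}. The result can exceed $t$ only if a binomial $(N,K)$ count is less than $j$. By \eqref{VT} this has probability at most $\int_0^1\Prob\{\mathrm{Bin}(N,u)<j\}\,du=j/(N+1)$.

\subsection{Optimality at every population}

\begin{theorem}\label{th:opt}
For all $\alpha,\beta\in(0,1)$ there is a constant $C_{\alpha,\beta}$ with the following property. Let $F\in\cF$, $t\in\mathbb R$ and $m\ge1$, and suppose that some valid bound $T_m$ satisfies
\[
\Prob_F\{T_m>t\}\ge\alpha+\beta .
\]
Then
\[
\Prob_F\{\lb>t\}\ge1-\beta\qquad\text{for all }n\ge C_{\alpha,\beta}\,m .
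\]
\end{theorem}

The proof constructs a population $F^\circ$ that $m$ observations can hardly distinguish from $F$, and shows that $\lb\ge I(F^\circ)$ with high probability. Such two-point comparisons are classical (Donoho and Liu, 1991). For the mean, Dang \textit{et al.} (2023) build the second distribution by trimming or tilting the first. Our indices are nonlinear, and the main work is to show that the second-order error of the bound is also unavoidable.

We say that $F\in\cF$ is \emph{$\eps$-capped} if it is carried by an interval $[x_0,x_1]$ and has mass at least $\eps$ at each endpoint. For such an $F$ with mean one, put
\begin{equation}\label{ell}
\kappa=\int_0^\infty S^2\le1,\qquad
\kappa_0=\begin{cases}1&\text{for }D\text{ and }G,\\ \kappa&\text{for }Z,\end{cases}\qquad
\ell_F=\min\{x_1-x_0,\ \kappa_0\}.
\end{equation}
For other means we define $\ell_F$ by rescaling, which changes neither $I(F)$ nor $\sigma_F$.

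Given any $F\in\cF$ and $0<\eps\le1/10$, put
\begin{equation}\label{cap}
x_0=Q(\eps),\qquad x_1=Q(1-\eps),\qquad\phi(x)=\min\{\max(x,x_0),x_1\},
\end{equation}
and let $F_\eps$ be the law of $\phi(X)$. Its total variation distance from $F$ is at most $2\eps$, and it is $\eps$-capped if $x_1>0$.

\begin{proof}[Proof of Theorem \ref{th:opt}]
\textit{Step 1.} For any number $y$, the event $\Prob_W\{\inf_zI(F_{n,z})<y\}<\alpha$ implies $\lb\ge y$. By Markov's inequality,
\begin{equation}\label{transfer}
\Prob\{\inf_zI(F_{n,z})<y\}\le\alpha\beta\quad\Longrightarrow\quad\Prob\{\lb\ge y\}\ge1-\beta .
\end{equation}
Suppose that $x_1>0$ and $n\eps\ge1$, and write $\sigma=\sigma_{F_\eps}$, $\ell=\ell_{F_\eps}$. Applying $\phi$ to all incomes cannot increase the index (Lemma \ref{le:lorenz}), and the $\phi(X_i)$ are a sample from $F_\eps$. Also $\E W_i^2\le2/n^2$. Lemma \ref{le:rem} therefore shows that, outside an event of probability at most $96/(n\eps)$,
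\begin{equation}\label{expand}
\inf_zI(F_{n,z})\ge I(F_\eps)+\sum_{i=1}^nW_i\,h_{F_\eps}(\phi(X_i))-\Delta,
\qquad \E\Delta\le\frac Cn\Big(\frac{\sigma}{\sqrt\eps}+\ell\Big),
\end{equation}
with $\Delta\ge0$. The sum has second moment at most $2\sigma^2/n$. By Markov's inequality and \eqref{transfer}, whenever $n\eps\ge192/(\alpha\beta)$,
\begin{equation}\label{accuracy}
\Prob_F\Big\{\lb\ge I(F_\eps)-\frac C{\alpha\beta}\Big(\frac\sigma{\sqrt n}+\frac\ell n\Big)\Big\}\ge1-\beta .
\end{equation}

\textit{Step 2.} Take $\eps=\beta^2/(10m)$. Then $k=n\eps\ge C_{\alpha,\beta}\beta^2/10$. We claim that, if $k$ is large enough in terms of $\alpha$ and $\beta$, there is $F^\circ\in\cF$ such that
\begin{equation}\label{twopoint}
d_{TV}\big(F^{\otimes m},(F^\circ)^{\otimes m}\big)<\beta,\qquad\Prob_F\{\lb\ge I(F^\circ)\}\ge1-\beta .
\end{equation}

If $x_1>0$, Lemma \ref{le:comp} provides $F^\circ$ with $\chi^2(F^\circ,F_\eps)\le\eps$ and
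\[
I(F^\circ)\le I(F_\eps)-c\,(\sqrt\eps\,\sigma+\eps\ell)\le I(F_\eps)-c\sqrt k\,\Big(\frac\sigma{\sqrt n}+\frac\ell n\Big).
\]
For large $k$ the second part of \eqref{twopoint} follows from \eqref{accuracy}. The distance in the first part is at most
\[
2m\eps+\tfrac12\sqrt{(1+\eps)^m-1}\le\beta/5+\beta/4<\beta .
\]

If $x_1=0$, then $S(0)\le\eps$. Let $F^\circ$ have mass $2\eps$ at $1$ and the rest at $0$. The distance in \eqref{twopoint} is at most $2m\eps<\beta$. For every $z$, the mass of $(0,\infty)$ under $F_{n,z}$ is at most
\[
\eps+W_0+\sum_{i=1}^nW_i\big(\one\{X_i>0\}-S(0)\big).
\]
The last two terms together have second moment at most $4\eps/n$. So this mass is at most $2\eps$ with probability at least $1-4/k$, and then $I(F_{n,z})\ge I(F^\circ)$ by Lemma \ref{le:lorenz}. Now \eqref{transfer} completes the proof of \eqref{twopoint}.

\textit{Step 3.} Since $T_m$ is valid at $F^\circ$, the first part of \eqref{twopoint} gives $\Prob_F\{T_m>I(F^\circ)\}<\alpha+\beta$. Hence $t<I(F^\circ)$, and the second part of \eqref{twopoint} proves the theorem.
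\end{proof}

\subsection{Asymptotic efficiency}

In the regular case no constant factor is lost. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{th:eff}
Let $F\in\cF$ with $0<\sigma_F<\infty$. Then
\begin{equation}\label{wald}
\widehat I_n=I(F)+F_nh_F+o_{\mathbf P}(n^{-1/2}),\qquad
\lb=\widehat I_n-\Phi^{-1}(1-\alpha)\frac{\sigma_F}{\sqrt n}+o_{\mathbf P}(n^{-1/2}).
\end{equation}
Every sequence of valid bounds $T_n$ satisfies, for all $u>0$,
\begin{equation}\label{envelope}
\limsup_n\Prob_F\Big\{T_n>I(F)-\frac u{\sqrt n}\Big\}\le\Phi\Big(\frac u{\sigma_F}-\Phi^{-1}(1-\alpha)\Big),
\end{equation}
and for $T_n=\lb$ the probability converges to the right side.
\end{theorem}

The condition $\sigma_F<\infty$ holds if $\E X^{2+\delta}<\infty$ for some $\delta>0$. Indeed, the $L^2(F)$ norms of $\psi_p$ and $\psi^*_q$ are at most $Q(p)/\sqrt p$ and $\|X\|_{2+\delta}\,q^{-1/2-1/(2+\delta)}$, and both are integrable.

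\begin{proof}
Write $h=h_F$. By Lemma \ref{le:uncap} we can choose $\eps=\eps_n\to0$ with $n\eps\to\infty$ so slowly that $I(F)-I(F_\eps)=o(n^{-1/2})$. The same lemma gives $h_{F_\eps}\circ\phi\to h$ in $L^2(F)$. Hence \eqref{expand} yields
\[
\inf_zI(F_{n,z})\ge I(F)+\sum_{i=1}^nW_ih(X_i)-o_{\mathbf P}(n^{-1/2}).
\]
Since $F$ is not degenerate, the convex function $h$ is finite at some rational $z_0>0$. By \eqref{tangent},
\[
I(F_{n,z_0})\le I(F)+\sum_{i=1}^nW_ih(X_i)+W_0h(z_0).
\]
The same two arguments apply to the weights $W_0=0$, $W_i=1/n$, and give the first part of \eqref{wald}.

For the uniform weights write $W_i=E_i/\sum_{j=0}^nE_j$, with i.i.d.\ standard exponential $E_j$. Almost surely $F_nh^2\to\sigma_F^2$ and $\max_{i\le n}|h(X_i)|=o(\sqrt n)$. By Lindeberg's theorem, the conditional law of $\sqrt n\,(\sum_iW_ih(X_i)-F_nh)$ tends to $\mathcal N(0,\sigma_F^2)$. As $\lb$ lies between the conditional $\alpha$-quantiles of $\inf_zI(F_{n,z})$ and of $I(F_{n,z_0})$, the second part of \eqref{wald} follows. The central limit theorem then gives the last assertion.

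For \eqref{envelope}, take a bounded $f$ with $Ff=0$, $Ff^2=1$ and $F(fh)>0$. Put $s=u/F(fh)$ and $dH_n=(1-sf/\sqrt n)\,dF$ for large $n$. By \eqref{tangent}, $I(H_n)\le I(F)-u/\sqrt n$. So the event in \eqref{envelope} has probability at most $\alpha$ under $H_n$. The log-likelihood ratio of $H_n^{\otimes n}$ to $F^{\otimes n}$ tends under $F$ to $\mathcal N(-s^2/2,s^2)$. The Neyman--Pearson lemma thus bounds the upper limit by $\Phi(s-\Phi^{-1}(1-\alpha))$. Let $f\to h/\sigma_F$ in $L^2(F)$.
\end{proof}

\section{Proofs}\label{sec:proofs}

\begin{lemma}\label{le:root}
Let $f_F$ be a measurable function on $(0,\infty)$ that depends affinely on $F\in\cF$ and satisfies $f_F\le S$. If $0\le r\le j+k-1$, then $N_{j,k}(f_F)/\mu^r$ is root-convex.
\end{lemma}

\begin{proof}
Consider the convex cone of functions whose positive part is bounded and integrable. On it $N_{j,k}$ is finite, convex and positively homogeneous of degree $d=j+k+1$. So $N_{j,k}^{1/d}$ is the gauge of the convex set $\{N_{j,k}\le1\}$, and is convex. The function $(y,\mu)\mapsto y^{d/2}\mu^{-r/2}$ is increasing in $y\ge0$. Its Hessian has nonnegative diagonal entries, and its determinant is a nonnegative multiple of $d-r-2\ge0$. Hence it is convex, and so is its composition with $F\mapsto(N_{j,k}(f_F)^{1/d},\mu_F)$.
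\end{proof}

The first part of the next lemma is the classical observation of Fellman (1976) and Jakobsson (1976).

\begin{lemma}\label{le:lorenz}
Let $H\in\cF$. If $\phi$ is as in \eqref{cap} with $x_1>0$, the image of $H$ under $\phi$ has index at most $I(H)$. If $H$ gives mass at most $s$ to $(0,\infty)$, then $I(H)\ge I((1-s)\delta_0+s\delta_1)$.
\end{lemma}

\begin{proof}
The index decreases when the normalized Lorenz curve $L/\mu$ increases. Since $\phi(x)/x$ is nonincreasing, the function $\phi(Q_H(p))/H\phi-Q_H(p)/\mu_H$ changes sign at most once, from plus to minus. Its integral over $(0,1)$ is zero, so its integral over $(0,p)$ is nonnegative. This proves the first claim. In the second case $L_H/\mu_H$ is convex and vanishes on $[0,1-s]$, so it is at most $(p-1+s)_+/s$.
\end{proof}

In the next three lemmas $F$ is $\eps$-capped on $[x_0,x_1]$, and we drop the subscript $F$. By scale invariance we take $\mu=1$, so that $a\le1\le b$. We assume $x_0<x_1$, since otherwise all three statements are trivial. The atoms at the endpoints and the convexity of $h$ give
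\begin{equation}\label{hmax}
\sigma<\infty,\qquad h\le\sigma/\sqrt\eps\quad\text{on }[x_0,x_1].
\end{equation}
Since $a$ is nondecreasing, $\int_0^1a\le\int_0^12p\,a(p)\,dp=\kappa$. Thus $R(F)\le\kappa$ for all three indices.

For $x_0\le x<x_1$ let $\rho(x)=1/b(\min\{1,2S(x)\})$. Put $\rho_0=\rho$ for $Z$, and $\rho_0=1$ for $D$ and $G$. Since $b$ is nonincreasing,
\begin{equation}\label{rho}
\frac1{b(q)}\le\rho(x)\ \text{ if }q\le2S(x),\qquad
\frac1{b(\tau(p))}\le\rho_0(x)\ \text{ if }1-p\le2S(x).
\end{equation}

\begin{lemma}\label{le:ell}
Each of $\int_{x_0}^{x_1}\rho^2$, $\ \int_{x_0}^{x_1}S\rho_0$, $\ \av{(Q(p)-x_0)/b}$ and $Fg$ is at most $C\ell$.
\end{lemma}

\begin{proof}
From $1\le b(q)\le1/q$ we get $S\le\rho\le1$. Moreover
\[
\rho(x)\le\frac{2S(x)}{M(S(x))},\qquad M(S(x))=xS(x)+\int_x^\infty S .
\]
Hence $\rho(x)\le2/x$. For $x\le1/(4\kappa)$ we have $\int_0^xS\le\sqrt{x\kappa}\le1/2$, so that $\rho(x)\le4S(x)$. These bounds give $\int_{x_0}^{x_1}\rho^2\le\min\{x_1-x_0,32\kappa\}\le32\ell$.

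For $Z$ the second quantity is at most the first. For $D$ and $G$ it equals $1-x_0\le\ell$. By \eqref{rho}, the third is
\[
\int_{x_0}^{x_1}\av{\one\{p>F(x)\}/b}dx\le2\int_{x_0}^{x_1}S\rho_0 .
\]
Finally $F\psi_p\le Q(p)-x_0$, while $F\psi^*_q\le\min\{x_1-x_0,b\}$ gives $\av{aF\psi^*_q/b^2}\le\min\{x_1-x_0,R(F)\}\le\ell$. This bounds $Fg$.
\end{proof}

\begin{lemma}\label{le:rem}
Let $n\eps\ge1$. Let $W_0,\dots,W_n$ be any nonnegative weights with sum one, independent of the sample, with $\E W_i^2\le2/n^2$. There are an event $\Omega$ with $\Prob(\Omega^c)\le96/(n\eps)$ and a variable $\Delta\ge0$ with $\E\Delta\le C(\sigma/\sqrt\eps+\ell)/n$ such that, on $\Omega$,
\[
I(F_{n,z})\ge I(F)+\sum_{i=1}^nW_ih(X_i)-\Delta\qquad\text{for all }z\in[x_0,x_1].
\]
\end{lemma}

\begin{proof}
Write $H=F_{n,z}$. Suprema over $z$ and integrals in $x$ are taken over $[x_0,x_1]$.

\textit{Step 1: the event $\Omega$.} Let $X_i=Q(U_i)$ with $U_i$ i.i.d.\ uniform. Given $W$, the process $\sum_{i\ge1}W_i(\one\{U_i\le t\}/t-1)$ is a martingale as $t$ decreases from $1$ to $\eps$. By Doob's inequality its absolute value exceeds $1/4$ somewhere with probability at most $32/(n\eps)$. The same holds for the variables $1-U_i$. Also $\Prob\{W_0>\eps/4\}\le32/(n\eps)$. Let $\Omega$ be the event that none of these three events occurs. Since $F,S\ge\eps$ on $[x_0,x_1)$, on $\Omega$ we have
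\begin{equation}\label{ratio}
|H(x)-F(x)|\le\tfrac12\min\{F(x),S(x)\}\qquad\text{for all }x\text{ and }z .
\end{equation}
By \eqref{LM}, this implies $b_H\ge b/2$ and $a_H\le\mu_H\le3/2$.

\textit{Step 2: the remainder.} Put $b'=b+\eta=b_H+v^*\ge b/2$. By \eqref{verv},
\[
\frac{a_H}{b_H}-\frac ab+\frac\xi b+\frac{a\eta}{b^2}
=\frac v{b'}+\frac{a_Hv^*}{b_Hb'}+\frac{a\eta^2}{b^2b'}+\frac{\xi\eta}{bb'} .
\]
Hence, on $\Omega$,
\begin{equation}\label{four}
I(F)+Hh-I(H)\le2\av{\frac vb}+6\av{\frac{v^*}{b^2}}+2\av{\frac{a\eta^2}{b^3}}+2\av{\frac{|\xi\eta|}{b^2}} .
\end{equation}
In \eqref{verv2}, a point $x$ contributes to $v$ only if $p$ lies between $F(x)$ and $H(x)$. It contributes to $v^*$ only if $1-q$ lies between them, and $v^*=0$ for the Gini index. Integrating first in $p$, and using \eqref{ratio} and \eqref{rho}, we obtain
\begin{equation}\label{vbounds}
\av{\frac vb}\le2\int\rho_0\,\frac{(H-F)^2}{F}\,dx,\qquad
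\av{\frac{v^*}{b^2}}\le\int\rho^2\,\frac{(H-F)^2}{S}\,dx .
\end{equation}
To define $\Delta$, insert \eqref{vbounds} in the right side of \eqref{four}, take the supremum over $z$ under each integral sign, and add $W_0\,Fg$. As $h(z)\ge-Fg$, the asserted inequality holds on $\Omega$.

\textit{Step 3: expectations.} A monotone function $f$ takes its extreme values at the two atoms, so $\sup_z(f(z)-Ff)^2\le\Var_F(f)/\eps$. Therefore
\begin{equation}\label{second}
\E\sup_z(Hf-Ff)^2\le\frac4{n^2}\Big(\frac1\eps+n\Big)\Var_F(f)\le\frac8n\Var_F(f).
\end{equation}
For $f=\one_{[0,x]}$ the variance is $F(x)S(x)$. By Lemma \ref{le:ell}, the two integrals in \eqref{vbounds} and the term $W_0\,Fg$ contribute at most $C\ell/n$ to $\E\Delta$.

For the other two terms put $A=\av{\psi_p(x_0)/b}$ and $B=\av{a\,\psi^*_q(x_1)/b^2}$. By \eqref{hmax} and Lemma \ref{le:ell},
\begin{equation}\label{AB}
A+B\le g(x_0)+g(x_1)\le2\sigma/\sqrt\eps+C\ell .
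\end{equation}
If $0\le f\le y$, then $\Var_F(f)\le y\min\{Ff,\,y-Ff\}$. Thus $\Var_F(\psi^*_q)\le\psi^*_q(x_1)\,b$. For $\psi_p$ the two entries of the minimum are at most $Q(p)$ and $a+(1-p)Q(p)/p$. Averaging them with weights $1-p$ and $p$ gives
\[
\Var_F(\psi_p)\le\psi_p(x_0)\big(a+2(1-p)Q(p)\big).
\]
By \eqref{second} and Cauchy--Schwarz,
\[
\E\av{\sup_z\frac{a\eta^2}{b^3}}\le\frac{8B}n,\qquad
\E\av{\sup_z\frac{|\xi\eta|}{b^2}}\le\frac8n\sqrt{A\,(B+2J)},
\]
where $J=\av{(1-p)Q(p)\,\psi^*_q(x_1)/b^2}$. In view of \eqref{AB}, it remains to prove $J\le C(B+\ell)$.

\textit{Step 4: the bound on $J$.} Put $p'=p+p(1-p)/2$ and $q'=\tau(p')$. The map $p\mapsto p'$ is a bijection of $[0,1]$ with derivative at least $1/2$, and $\nu(p)\le\nu(p')$. From $p'a(p')\ge(p'-p)Q(p)$ and $p'\le3p/2$ we get
\[
(1-p)Q(p)\le3a(p').
\]
For $D$ and $G$ we have $q\le q'\le3q/2$. So $b(q')\le b(q)$ and $\psi^*_q(x_1)\le\frac32\psi^*_{q'}(x_1)$, and the change of variable gives $J\le9B$.

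For $Z$ we have $q/2\le q'\le q=1-p$. So $b(q')\le2b(q)$ and
\[
\psi^*_q(x_1)\le\psi^*_{q'}(x_1)+\frac{Q(p')-x_0}{1-p}.
\]
Using $Q(p)\le b(q)$ for the second summand, we get $J\le24B+4\av{(Q(p)-x_0)/b}$. Lemma \ref{le:ell} completes the proof.
\end{proof}

The next lemma matches both terms of the error just obtained. We write $\chi^2(H,F)=\int(dH/dF-1)^2\,dF$.

\begin{lemma}\label{le:comp}
There is $F^\circ\in\cF$ with $\chi^2(F^\circ,F)\le\eps$ and $I(F)-I(F^\circ)\ge c\,(\sqrt\eps\,\sigma+\eps\ell)$.
\end{lemma}

\begin{proof}
Let $\Gamma\ge0$ be the supremum of $R(H)-R(F)$ over $H\in\cF$ with $\chi^2(H,F)\le\eps$. It suffices to show that $\Gamma\ge\sqrt\eps\,\sigma/2$ and $\Gamma\ge c\,\eps\ell$. All densities with respect to $F$ used below are at least $1/2$, so they define members of $\cF$.

\textit{Step 1: the linear term.} If $\sigma>0$, take the density $1-\sqrt\eps\,h/(2\sigma)$, which is admissible by \eqref{hmax}. Then \eqref{tangent} gives $\Gamma\ge\sqrt\eps\,\sigma/2$.

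\textit{Step 2: the case $I(F)>0.01$.} Let $s^2=\Var X$. Because of the atoms, $|x-1|\le s/\sqrt\eps$ on $[x_0,x_1]$. The two laws with densities $1\pm\sqrt\eps\,(x-1)/(2s)$ average to $F$ and have means $1\pm\lambda$, where $\lambda=\sqrt\eps\,s/2$. By Theorem \ref{th:pool},
\[
R(F)\le\big(R(F)+\Gamma\big)\Big(\frac{\sqrt{1+\lambda}+\sqrt{1-\lambda}}2\Big)^2\le\big(R(F)+\Gamma\big)\Big(1-\frac{\lambda^2}4\Big).
\]
Hence $\Gamma\ge\eps\,s^2R(F)/16$. We bound the two factors from below.

By Cauchy--Schwarz, $1-a\le s/\sqrt p$ and $b-1\le s/\sqrt q$. So $I(F)\le\av{b-a}\le4s$, and $s\ge1/400$. By \eqref{surplus} and $\int S^3\ge\kappa^2$, we have $R(F)\ge\kappa\kappa_0/6$. With $y=(1+s^2)/2$ we have $\int_y^\infty S\le\E X^2/(4y)=1/2$, so that
\[
\kappa\ge\frac1y\Big(\int_0^yS\Big)^2\ge\frac1{2(1+s^2)} .
\]
Together these give $s^2R(F)\ge c\,\kappa_0$, and so $\Gamma\ge c\,\eps\ell$.

\textit{Step 3: the case $I(F)\le0.01$.} Put $y_0=Q(0.1)$ and $y_1=Q(0.9)$. We first show that
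\begin{equation}\label{range}
x_1-x_0\le C\big(\sigma/\sqrt\eps+y_1-y_0\big).
\end{equation}
By \eqref{infl} and Fubini's theorem, $h$ is absolutely continuous on $[x_0,x_1]$, with $h'(x)=\omega_2(F(x))-\omega_1(F(x))$, where
\[
\omega_1(t)=\av{\frac{\one\{p>t\}}{p\,b}}\le\frac{\av{\one\{p>t\}}}t,\qquad
\omega_2(t)=\av{\frac{a\,\one\{q\ge1-t\}}{q\,b^2}}\le\frac1{1-t}.
\]
The ratio $r=a/b\in[0,1]$ satisfies $\av{1-r}\le0.01$, $r\le1/b$ and $r^2\le a/b^2$. For $t\le0.1$ we get $\omega_2(t)\le1.12$ and
\[
\omega_1(t)\ge\av{r\,\big(\one\{p>0.1\}+\one\{0.1<p\le0.5\}\big)}\ge1.23-0.02=1.21 .
\]
For $t\ge0.9$ we get $\omega_1(t)\le0.22$ and $\omega_2(t)\ge\av{r^2\one\{q\ge0.1\}}\ge0.88$. So $h'\le-0.09$ on $(x_0,y_0)$, $|h'|\le10$ on $(y_0,y_1)$, and $h'\ge0.09$ on $(y_1,x_1)$.

The interval $[y_0,y_1]$ has mass at least $0.8$, so $|h|\le2\sigma$ at one of its points. Hence $h(y_0)$ and $h(y_1)$ are at least $-2\sigma-10(y_1-y_0)$. By \eqref{hmax}, both $0.09(y_0-x_0)$ and $0.09(x_1-y_1)$ are then at most $3\sigma/\sqrt\eps+10(y_1-y_0)$. This proves \eqref{range}.

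Now let $|t|\le\lambda=\sqrt\eps/2$ and $H_t=F-tFS$. The map $u\mapsto u-tu(1-u)$ has derivative within $\lambda$ of $1$, so $|dH_t/dF-1|\le\lambda$. The survival function of $H_t$ is $S_t=S(1+tF)$. Its mean is $\mu_t=1+t\gamma$, where $\gamma=1-\kappa\le I(F)\le0.01$. Put $u=F/(1+tF)$ and $w=\gamma/\mu_t$. For $j=2,3$ and every $x$,
\[
\frac{d^2}{dt^2}\frac{S_t^j}{\mu_t}
=\frac{S_t^j}{\mu_t}\big(j(j-1)u^2-2juw+2w^2\big)
\ge\frac{S_t^j}{\mu_t}(u-w)^2
=\frac{S_t^j\,(F-\gamma)^2}{\mu_t^3\,(1+tF)^2}.
\]
This is nonnegative. On $[y_0,y_1)$ it is at least $c$, because $S\ge0.1$ and $F-\gamma\ge0.09$ there. By \eqref{surplus},
\[
\Gamma\ge\tfrac12\big(R(H_\lambda)+R(H_{-\lambda})\big)-R(F)\ge c\,\eps\,(y_1-y_0).
\]
With Step 1 and \eqref{range}, we conclude that $\eps\ell\le\eps(x_1-x_0)\le C\,\Gamma$.
\end{proof}

We return to a general $F\in\cF$, with $x_0$, $x_1$ and $\phi$ as in \eqref{cap}. A tilde marks quantities computed for $F_\eps$, so that $\tilde Q=\phi\circ Q$. With $e=\E(X-x_1)_+$ we have
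\begin{equation}\label{tilde}
\tilde a-a\le\frac{\E(x_0-X)_+}p,\qquad b-\tilde b\le\frac eq,\qquad
\frac{\tilde a}{\tilde b}-\frac ab=\frac{\tilde a-a}{\tilde b}+\frac{a(b-\tilde b)}{b\,\tilde b}.
\end{equation}

\begin{lemma}\label{le:uncap}
If $\sigma_F<\infty$, then $0\le I(F)-I(F_\eps)=o(\sqrt\eps)$ and $h_{F_\eps}\circ\phi\to h_F$ in $L^2(F)$ as $\eps\to0$.
\end{lemma}

\begin{proof}
Take $\mu=1$ and $\eps$ small, so that $x_1>0$. The function $g_F$ is in $L^2(F)$ and grows at least linearly. Hence $\E X^2<\infty$, and $e=o(\sqrt\eps)$ by Cauchy--Schwarz. The set
\[
\mathcal B=\{p:\ p<2\eps\ \text{ or }\ \tau(p)<\eps+2e\}
\]
therefore satisfies $\av{\one_{\mathcal B}}=o(\sqrt\eps)$.

Off $\mathcal B$ we have $\tilde b\ge b/2$ by \eqref{tilde}. We also have $\tilde a\le2a$, since $\E(x_0-X)_+\le\eps x_0\le pa$. Moreover $Q(p)\ge x_0$ and $Q(1-q)\le x_1$, so that
\[
\tilde a-a\le F\big(\psi_p\one_{[0,x_0)}\big),\qquad b-\tilde b\le F\big(\psi^*_q\one_{(x_1,\infty)}\big).
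\]
By Lemma \ref{le:lorenz}, \eqref{tilde} and Cauchy--Schwarz,
\[
0\le I(F)-I(F_\eps)\le\av{\one_{\mathcal B}}+2F\big(g_F\one_{[x_0,x_1]^c}\big)=o(\sqrt\eps).
\]

Split the integral \eqref{infl} that defines $g_{F_\eps}\circ\phi$ into its parts off and on $\mathcal B$. As $\phi$ is nondecreasing and 1-Lipschitz, $\tilde\psi_p\circ\phi\le\psi_p$ and $\tilde\psi^*_q\circ\phi\le\psi^*_q$. Off $\mathcal B$ the integrand is thus at most $8$ times that of $g_F$, and it converges to it for each $p$ and each $x$ in the support. By dominated convergence the first part tends to $g_F$ in $L^2(F)$.

A nonnegative monotone $f$ has $L^2(F_\eps)$ norm at most $F_\eps f/\sqrt\eps$, because its maximum on $[x_0,x_1]$ is at most $F_\eps f/\eps$. Now $F_\eps\tilde\psi^*_q\le\tilde b$, and on $\mathcal B$ we have $F_\eps\tilde\psi_p\le\tilde Q(p)\le2\tilde b$. The last inequality holds for $Z$ because $q=1-p$, and for $D$ and $G$ because $p\le1/2$ on $\mathcal B$. By Minkowski's inequality the second part has norm at most $3\av{\one_{\mathcal B}}/\sqrt\eps\to0$. Centring completes the proof.
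\end{proof}

\section{The bound on heavy-tailed populations}\label{sec:tails}

We illustrate the results in a case where the variance of income is infinite. The same statistic \eqref{bound} attains the best rate without being given the tail exponent.

\begin{corollary}
Let $F\in\cF$, and suppose that $x^\zeta S(x)$ is bounded away from $0$ and $\infty$ for large $x$, where $1<\zeta<2$. Then
\[
\big(I(F)-\lb\big)_+=O_{\mathbf P}\big(n^{1/\zeta-1}\big).
\]
Conversely, for each $\beta\in(0,1)$ there is $u>0$ such that, for large $n$, every valid bound satisfies $\Prob_F\{T_n>I(F)-u\,n^{1/\zeta-1}\}\le\alpha+\beta$.
\end{corollary}

\begin{proof}
Take $\mu=1$ and let $\eps\to0$. Implied constants may depend on $F$. We have $x_1\asymp\eps^{-1/\zeta}$ and $e\asymp\eps^{1-1/\zeta}$. For $q\ge\eps$, $\tilde b(q)\ge\max\{\tilde\mu,Q(1-q)\}\gtrsim q^{-1/\zeta}$. Hence
\[
\av{\one\{q\ge\eps\}/(q\,\tilde b^2)}=O(1).
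\]
Using \eqref{tilde} and $\tilde a-a\le x_0\min\{1,\eps/p\}$, we get $I(F)-I(F_\eps)=O(\eps\log(1/\eps)+e)$.

On $[x_0,x_1]$ the function $\tilde\psi^*_q(x)$ vanishes for $q<\eps$ and is at most $x/q$ otherwise. The $L^2(F_\eps)$ norm of $\tilde\psi_p$ is at most $\tilde Q(p)/\sqrt p$. Therefore $\sigma_{F_\eps}=O(\|\phi(X)\|_2)=O(\eps^{1/2-1/\zeta})$. The first claim follows from \eqref{accuracy} with $\eps=192/(\alpha\beta n)$, as $\beta$ is arbitrary.

For the converse take $\eps=\beta/n$, and let $H$ be the law of $\min(X,x_1)$. Then $d_{TV}(F^{\otimes n},H^{\otimes n})\le\beta$. Moreover $b_H\le b-e$, and $a_H=a$ for $p\le1-\eps$. Thus
\[
I(F)-I(H)\ge e\av{\one\{p\le1-\eps\}\,a/b^2}-2\eps\gtrsim\eps^{1-1/\zeta},
\]
and the claim follows from the validity of $T_n$ at $H$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

Without information on the tail, a random sample cannot show that inequality is low, but it can show that inequality is high. For the Davydov--Greselin, Zenga and Gini indices, one explicit statistic does this with a guaranteed level. At every population it needs at most a constant times as many observations as any other valid method. When the influence function has finite positive variance, it agrees to first order with the normal bound. The pooling inequality behind these results also gives each index a nonnegative between-group component, and shows that for positive incomes the plug-in estimator is never biased upward.

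The constant in Theorem \ref{th:opt} that comes out of our proof is large, and we have not tried to reduce it. The inferential results concern i.i.d.\ sampling from one population. Complex survey designs are not covered. Showing that one index exceeds another by means of separate bounds needs an upper bound for one of them, and hence further information on its tail.

\section*{References}
\def\hang{\par\smallskip\hangindent=\parindent\noindent}

\hang Bahadur R. R., Savage L. J. 1956. The nonexistence of certain statistical procedures in nonparametric problems, \textit{Annals of Mathematical Statistics}, 27, 1115--1122.

\hang Dang T., Lee J. C. H., Song M., Valiant P. 2023. Optimality in mean estimation: beyond worst-case, beyond sub-Gaussian, and beyond $1+\alpha$ moments, \textit{Advances in Neural Information Processing Systems}, 36.

\hang Davidson R., Flachaire E. 2007. Asymptotic and bootstrap inference for inequality and poverty measures, \textit{Journal of Econometrics}, 141, 141--166.

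\hang Davydov Yu., Greselin F. 2017. Inferential results for a new measure of inequality, arXiv:1706.05576.

\hang Davydov Yu., Greselin F. 2020. Comparisons between poorest and richest to measure inequality, \textit{Sociological Methods \& Research}, 49, 526--561.

\hang Deng Z., Zollo T. P., Snell J. C., Pitassi T., Zemel R. 2023. Distribution-free statistical dispersion control for societal applications, arXiv:2309.13786.

\hang Donoho D. L. 1988. One-sided inference about functionals of a density, \textit{Annals of Statistics}, 16, 1390--1420.

\hang Donoho D. L., Liu R. C. 1991. Geometrizing rates of convergence, II, \textit{Annals of Statistics}, 19, 633--667.

\hang Dufour J.-M., Flachaire E., Khalaf L., Zalghout A. 2022. Directional tests and confidence bounds on economic inequality, preprint.

\hang Fellman J. 1976. The effect of transformations on Lorenz curves, \textit{Econometrica}, 44, 823--824.

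\hang Gaffke N. 2005. Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable, \textit{Mathematical Methods of Statistics}, 14, 451--467.

\hang Greselin F., Pasquazzi L., Zitikis R. 2010. Zenga's new index of economic inequality, its estimation, and an analysis of incomes in Italy, \textit{Journal of Probability and Statistics}, article 718905.

\hang Heikkuri V.-M., Schief M. 2026. Subgroup decomposition of the Gini coefficient: a new solution to an old problem, \textit{Econometrica}, 94, 169--192.

\hang Ibragimov R., Kattuman P., Skrobotov A. 2021. Robust inference on income inequality: $t$-statistic based approaches, arXiv:2105.05335.

\hang Jakobsson U. 1976. On the measurement of the degree of progression, \textit{Journal of Public Economics}, 5, 161--168.

\hang Learned-Miller E., Thomas P. S. 2019. A new confidence interval for the mean of a bounded random variable, arXiv:1905.06208.

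\hang Ming J., Ramdas A., Shen Y., Wang R., Waudby-Smith I. 2026. A triply efficient finite-sample confidence interval for bounded means, arXiv:2607.18661.

\hang Rubin D. B. 1981. The Bayesian bootstrap, \textit{Annals of Statistics}, 9, 130--134.

\hang Taleb N. N., Douady R. 2014. On the super-additivity and estimation biases of quantile contributions, arXiv:1405.1791.

\hang Vlassis N., Thomas P. S. 2026. An exact distribution-free test for means of nonnegative random variables, arXiv:2607.08415.

\hang Zagier D. 1983. Inequalities for the Gini coefficient of composite populations, \textit{Journal of Mathematical Economics}, 12, 103--118.

\hang Zenga M. 2007. Inequality curve and inequality index based on the ratios between lower and upper arithmetic means, \textit{Statistica \& Applicazioni}, 5, 3--27.

\hang Zitikis R. 1998. The Vervaat process, in Szyszkowicz B. (ed.), \textit{Asymptotic Methods in Probability and Statistics}, Elsevier, Amsterdam, 667--694.

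\end{document}
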